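# A Short Proof of Consistency and Asymptotic Normality for Series Projection Estimators

Claude

*Autonomous unpublished manuscript*

## Abstract

Newey (1991) showed that linear functionals of a series estimator of a least squares projection are asymptotically normal, and that the usual variance estimator is consistent. His setting has stationary, strongly mixing data and martingale difference scores. It also imposes moment and conditional variance bounds, a nondegenerate functional, and a nonrandom number of terms that grows fast enough to remove bias but slowly relative to the sample size. This paper gives a short proof under hypotheses implied by his. One bound on a vector of regression weights controls the errors in both the estimator and its standard error. No convergence result for the residual-weighted second moment matrix is needed. The accompanying mean-square convergence rate is proved along the way, for a mean-square approximation condition and a number of terms that may depend on the data within nested limits.

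**Keywords:** Series estimation, least squares projections, strong mixing, asymptotic normality, standard errors.

## 1. Introduction

The projection of a variable $y$ on a linear space of functions of $q$ can be estimated by regressing $y$ on $K$ functions from that space, with $K$ increasing in the sample size $n$. Conditional means and additive autoregressions are leading examples. Inference about a derivative or an average of the projection requires a central limit theorem and a standard error that remain valid as $K$ grows. Theorem 5.1 of Newey (1991) supplies both. It allows for polynomial strong mixing, and it does not require the projection to be a conditional mean.

This paper reproves that theorem in full, together with the mean-square rate in Newey's Theorem 4.1. Sections 3 to 5 state the conditions, and Lemma 7.3 checks that Newey's conditions imply them. For the rate, his approximation norm is taken to be at least as strong as $L^2$. Section 4 explains why this reading is necessary. His other results are not reproved.

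The idea is as follows. Up to bias, the estimation error in a scalar functional is a sample average of $\hat w u$, where $u$ is the residual and $\hat w$ is an estimated weight function. The standard error is the sample $L^2$ norm of $\hat w\hat u$. The coefficients of $\hat w$ differ from those of a nonrandom $w$ by $o_p(K^{-1/2})$. By the Cauchy–Schwarz inequality, this one fact permits replacing $\hat w$ by $w$ in both places. What remains is a law of large numbers for the scalar $(wu)^2$, and that same law is the main hypothesis of the martingale central limit theorem. Apart from standard facts such as the Markov and Cramér–Wold arguments, the only results cited are that theorem and two scalar covariance inequalities.

The closest earlier proofs are those of Newey (1991, 1997), Belloni et al. (2015), and Chen and Christensen (2015). They obtain standard errors by proving that the $K\times K$ residual-weighted second moment matrix converges, and then carrying its error through the sandwich formula. That step is absent here. So are uniform convergence of the estimator, truncation, coupling, and matrix concentration inequalities. The last three of those papers treat conditional means with independent or $\beta$-mixing data. In those settings they permit faster growth of $K$, which is not recovered here.

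The individual devices are known:

- Working in an orthonormal basis follows Newey (1997).
- The weights $w$ and $\hat w$ are the sieve Riesz representer and its sample version, as in Chen and Shen (1998) and Chen, Liao, and Sun (2014).
- Comparing estimated and true influence functions in sample mean square is standard in semiparametric theory (Newey 1994; Chernozhukov et al. 2018).
- Chang, Kuchibhotla, and Rinaldo (2023) analyze the sandwich estimator one contrast at a time, for independent data and with finite-sample bounds.
- The rate proof uses the usual basic inequality for least squares (van de Geer 2000).
- Lemma 7.1 also follows from a Hilbert space covariance inequality of Dehling and Philipp (1982). It is proved here by Gaussian averaging, a device of Marcinkiewicz and Zygmund (1939).

The contribution is to combine these so that normality and variance estimation follow from the same few bounds.

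## 2. Series Estimators

The observations are $z_1,\dots,z_n$, from a sequence $\{z_i\}$, and $(y_i,q_i)$ is a function of $z_i$ with $E[y^2]<\infty$. Write $|\cdot|$ for the Euclidean norm of a vector or the Frobenius norm of a matrix. For a function $X$ of $(y,q)$, let

$$
E_nX=\frac1n\sum_{i=1}^nX(y_i,q_i),\qquad \|X\|_n=(E_n|X|^2)^{1/2},\qquad \|X\|_r=(E|X|^r)^{1/r}.
$$

The subscript $n$ always denotes the sample norm. If $X$ is estimated, $\|X\|_r$ is computed with the estimate held fixed. The letters $c$ and $C$ denote positive constants that do not depend on $n$ or $K$.

Let $\mathcal H$ be a closed linear space of square-integrable functions of $q$. Let $h$ be the projection of $y$ on $\mathcal H$, and set $u=y-h(q)$. Thus $E[fu]=0$ for all $f\in\mathcal H$.

Let $p=p^K(q)$ be a vector of $K$ elements of $\mathcal H$, with linear span $\mathcal H_K$. Put $\Sigma=E[pp']$ and $\hat\Sigma=E_n[pp']$. The series estimator is $\hat h=p'\hat\Sigma^{-}E_n[py]$, for any generalized inverse. It satisfies

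$$
E_n[f\,(y-\hat h)]=0\qquad\text{for all } f\in\mathcal H_K. \tag{2.1}
$$

The parameter of interest is $A(h)$, where $A:\mathcal H\to\mathbb R^m$ is linear and $m$ is fixed. It is estimated by $A(\hat h)$. Let $D$ be the $K\times m$ matrix whose $k$th row is $A(p_k)'$.

## 3. Regularity Conditions

The first three conditions restrict dependence and the residual.

**Assumption 3.1:** $\{(y_i,q_i)\}$ is stationary and strongly mixing, with coefficients $\alpha(t)=O(t^{-\mu})$ for some $\mu>2$.

**Assumption 3.2:** $E[u^2\mid q]\le C$.

**Assumption 3.3:** At least one of the following holds.

a) $\{z_i\}$ is uniformly mixing, with coefficients $\phi(t)=O(t^{-\mu})$.

b) $|E[u_iu_{i+t}\mid q_i,q_{i+t}]|\le \rho(t)$, where $\sum_t\rho(t)<\infty$.

c) $E[f(q_i)u_i\mid z_{i-1},z_{i-2},\dots]=0$ for every $f\in\mathcal H$.

Newey uses a) or b) for rates and c) for normality. The approximating functions enter through one number.

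**Assumption 3.4:** For each $K$, $\Sigma$ is nonsingular and $\xi(K)=\operatorname{ess\,sup}\,(p'\Sigma^{-1}p)^{1/2}$ is finite.

The vector $b=\Sigma^{-1/2}p$ is an orthonormal basis of $\mathcal H_K$. It satisfies $|b|\le\xi(K)$ almost surely and $E|b|^2=K$, so $\xi(K)^2\ge K$.

The last two conditions concern the choice of $K$ and the bias.

**Assumption 3.5:** The estimator uses $\hat K$ terms, where $\hat K$ may depend on the data. There are nonrandom $\underline K=\underline K(n)$ and $\bar K=\bar K(n)$ such that $\mathcal H_{\underline K}\subseteq\mathcal H_{\hat K}\subseteq\mathcal H_{\bar K}$ with probability approaching one.

**Assumption 3.6:** There are $\gamma>0$ and $g_K\in\mathcal H_K$ such that $\|h-g_K\|_2\le CK^{-\gamma}$.

## 4. Convergence Rates

**Theorem 4.1:** *If Assumptions 3.1–3.6 hold and $\xi(\bar K)^4/n\to0$, then*

$$
\|\hat h-h\|_n^2+\|\hat h-h\|_2^2=O_p\big(\bar K/n+\underline K^{-2\gamma}\big).
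$$

Newey's Theorem 4.1 multiplies the bias term by a further factor that is at least one. For the population norm, it also requires a second, transformed basis to be nested. Neither is needed here.

Newey measures approximation error in $L^v$. The restriction $v\ge2$ is explicit in his normality theorem. It is left implicit in his rate theorem, which is false without it. To see this, take independent uniform $q_i$ on $[0,1]$, $y=1(q\le1/3)$, and the first $K\asymp n^{1/5}$ Haar functions. The $L^1$ approximation error is $O(1/K)$, so $v=1$ would give the rate $K/n+K^{-2}$. But the squared $L^2$ distance from $h$ to $\mathcal H_K$ is of exact order $1/K$.

## 5. Asymptotic Normality

Let $\hat u=y-\hat h(q)$, $V=E[pp'u^2]$, and $\hat V=E_n[pp'\hat u^2]$. The asymptotic variance of $A(\hat h)$ and its White (1980) estimator are

$$
\Omega=D'\Sigma^{-1}V\Sigma^{-1}D/n,\qquad \hat\Omega=D'\hat\Sigma^{-}\hat V\hat\Sigma^{-}D/n.
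$$

**Assumption 5.1:** $K=K(n)$ is nonrandom, and Assumptions 3.1, 3.2, 3.3 c), and 3.4 hold. In addition, $E[u^2\mid q]\ge c$, and $\|u\|_s<\infty$ for some finite $s>4\mu/(\mu-1)$.

**Assumption 5.2:** The smallest eigenvalue of $D'\Sigma^{-1}D$ is at least $c$ for all large $K$.

**Assumption 5.3:** Assumption 3.6 holds, and its $g_K$ also satisfies $|A(h-g_K)|\le CK^{-\gamma}$. Furthermore, $\sqrt nK^{-\gamma}\to0$ and $K\xi(K)^4/n\to0$.

**Theorem 5.1:** *Under Assumptions 5.1–5.3,*

$$
\Omega^{-1/2}[A(\hat h)-A(h)]\xrightarrow{d}N(0,I),\qquad \Omega^{-1/2}(\hat\Omega-\Omega)\Omega^{-1/2}\xrightarrow{p}0 .
$$

*If also $\psi_n\Omega\to\Omega_0$ for scalars $\psi_n>0$ and a nonsingular $\Omega_0$, then*

$$
\psi_n^{1/2}[A(\hat h)-A(h)]\xrightarrow{d}N(0,\Omega_0),\qquad \psi_n\hat\Omega\xrightarrow{p}\Omega_0 .
$$

By Lemma 7.3, this contains Newey's Theorem 5.1. The growth condition can be strictly weaker than his. For splines with evenly spaced knots and a regressor density bounded away from zero on a box, $\xi(K)^2=O(K)$ (Newey 1997). The condition then holds if $K^3/n\to0$, whereas his Theorem 7.2 assumes $K^4/n\to0$.

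## 6. Proofs of Theorems

Both proofs use the following bounds from Lemma 7.2. For nonrandom $K$, with $b$ the orthonormal basis of $\mathcal H_K$ and $\xi=\xi(K)$,

$$
|E_n[bb']-I|=O_p(\xi^2/\sqrt n),\qquad \sqrt n\,|E_n[bu]|+\|bu\|_n=O_p(\sqrt K). \tag{6.1}
$$

When $\xi^4/n\to0$, all eigenvalues of $E_n[bb']$ therefore exceed $1/2$ with probability approaching one. Each proof works on that event.

**Proof of Theorem 4.1:** Take $b$ to be the basis of $\mathcal H_{\bar K}$. Let $g=g_{\underline K}$ and $f=\hat h-g$. With probability approaching one, $f\in\mathcal H_{\hat K}\subseteq\mathcal H_{\bar K}$. Then $f=b'\theta$ for some $\theta$, and $|\theta|=\|f\|_2\le\sqrt2\,\|f\|_n$. By (2.1),

$$
\|f\|_n^2=E_n[fu]+E_n[f(h-g)]\le\|f\|_n\big(\sqrt2\,|E_n[bu]|+\|h-g\|_n\big).
$$

Markov's inequality gives $\|h-g\|_n=O_p(\underline K^{-\gamma})$. Hence, by (6.1), both $\|f\|_n$ and $\|f\|_2$ are $O_p\big((\bar K/n)^{1/2}+\underline K^{-\gamma}\big)$. The triangle inequality applied to $\hat h-h=f-(h-g)$ finishes the proof. ∎

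**Proof of Theorem 5.1:** A change of basis does not affect $\hat h$, $\Omega$, $\hat\Omega$, or $D'\Sigma^{-1}D$ when $\hat\Sigma$ is nonsingular. So take $p=b$ and $\Sigma=I$. Then $V\ge cI$. Since $K\to\infty$, Assumption 5.2 gives $n\Omega=D'VD\ge cI$ for large $n$.

Fix a unit vector $e\in\mathbb R^m$, and define

$$
L(f)=e'(n\Omega)^{-1/2}A(f),\qquad a=D(n\Omega)^{-1/2}e,\qquad w=a'b,\qquad \hat w=a'\hat\Sigma^{-1}b .
$$

Then $|L(f)|\le C|A(f)|$ and $L(b'\theta)=a'\theta$. Also,

$$
E[(wu)^2]=a'Va=1,\qquad \|\hat w\hat u\|_n^2=e'\Omega^{-1/2}\hat\Omega\,\Omega^{-1/2}e .
$$

By the Cramér–Wold device and polarization, the first two conclusions follow once it is shown that

$$
\sqrt n\,L(\hat h-h)\xrightarrow{d}N(0,1),\qquad \|\hat w\hat u\|_n\xrightarrow{p}1. \tag{6.2}
$$

*The weights.* Since $a'Va=1$, we have $|a|\le C$. Therefore $|w|+|\hat w|\le C\xi$ almost surely, and $\|\hat w\|_n^2=a'\hat\Sigma^{-1}a\le C$. Moreover $\hat w-w=\delta'b$ with $\delta=\hat\Sigma^{-1}(I-\hat\Sigma)a$. By (6.1),

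$$
\sqrt K\,|\delta|=O_p\big((K\xi^4/n)^{1/2}\big)=o_p(1). \tag{6.3}
$$

*Limits with nonrandom weights.* The variables $Z_i=w(q_i)u_i$ are martingale differences, with $E[Z^2]=1$ and $\|Z\|_s\le C\xi$. Lemma 7.1 with $r=s/2$, and the fact that $s>4$, give

$$
E\big[(E_nZ^2-1)^2\big]\le C\xi^4/n\to0,\qquad E\Big[\max_{i\le n}Z_i^4/n^2\Big]\le E[Z^4]/n\le C\xi^4/n\to0 .
$$

Thus the array $Z_i/\sqrt n$ satisfies the martingale central limit theorem stated in Section 7, and

$$
\sqrt n\,E_n[wu]\xrightarrow{d}N(0,1),\qquad \|wu\|_n\xrightarrow{p}1. \tag{6.4}
$$

*Replacing $w$ by $\hat w$.* Let $g=g_K$. Since $\hat h-g=b'\hat\Sigma^{-1}E_n[b(y-g)]$, we have $L(\hat h-g)=E_n[\hat w(y-g)]$. Substituting $y=h+u$ gives the two identities

$$
\begin{aligned}
L(\hat h-h)-E_n[wu]&=\delta'E_n[bu]+E_n[\hat w(h-g)]-L(h-g),\\
\hat w\hat u-wu&=\delta'bu-\hat w(\hat h-h).
\end{aligned}
$$

Apply the Cauchy–Schwarz and triangle inequalities to obtain

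$$
\begin{aligned}
\sqrt n\,\big|L(\hat h-h)-E_n[wu]\big|&\le|\delta|\,\sqrt n\,|E_n[bu]|+C\sqrt n\,\big(\|h-g\|_n+|A(h-g)|\big),\\
\|\hat w\hat u-wu\|_n&\le|\delta|\,\|bu\|_n+C\xi\,\|\hat h-h\|_n .
\end{aligned}
$$

In each line the first term on the right is $o_p(1)$, by (6.1) and (6.3). The remaining term in the first line is $O_p(\sqrt nK^{-\gamma})=o_p(1)$. By Theorem 4.1 and $K^{-\gamma}=o(n^{-1/2})$, the remaining term in the second line is $O_p\big((K\xi^2/n)^{1/2}\big)=o_p(1)$. Hence (6.4) implies (6.2).

For the last two conclusions, multiply the first limit on the left, and the second on both sides, by $(\psi_n\Omega)^{1/2}$. This matrix converges to $\Omega_0^{1/2}$. ∎

## 7. Useful Lemmas

Three classical results about scalar random variables are used.

*Covariance inequalities* (Davydov 1968; Ibragimov 1962; see Hall and Heyde 1980, Corollary A.2 and Theorem A.6). Let $X$ and $Y$ be measurable with respect to two $\sigma$-fields whose strong and uniform mixing coefficients are $\alpha$ and $\phi$. Then, for $r>2$,

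$$
|\mathrm{Cov}(X,Y)|\le8\alpha^{1-2/r}\|X\|_r\|Y\|_r,\qquad |\mathrm{Cov}(X,Y)|\le2\phi^{1/2}\|X\|_2\|Y\|_2 .
$$

*Martingale central limit theorem* (McLeish 1974, Theorem 2.3). Let $X_{ni}$, $i\le n$, be a martingale difference array. If $\max_i|X_{ni}|$ is bounded in $L^2$ and tends to zero in probability, and $\sum_iX_{ni}^2\xrightarrow{p}1$, then $\sum_iX_{ni}\xrightarrow{d}N(0,1)$.

**Lemma 7.1:** *Suppose Assumption 3.1 holds and $2\mu/(\mu-1)<r<\infty$. There is a constant $C$ such that, for every $N$ and every $\mathbb R^N$-valued function $X$ of $(y,q)$ with $\|X\|_r<\infty$,*

$$
E\,|E_nX-EX|^2\le C\|X\|_r^2/n .
$$

**Proof:** For $N=1$, sum the first covariance inequality over lags. The sum is finite because $\mu(1-2/r)>1$.

For general $N$, let $\eta\sim N(0,I_N)$ be independent of the data. For fixed $x$, the variable $\eta'x$ is distributed as $|x|\eta_1$. The scalar case and Jensen's inequality then give

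$$
E\,|E_nX-EX|^2=E_\eta\mathrm{Var}(E_n[\eta'X]\mid\eta)\le\frac Cn\big(E_\eta E|\eta'X|^r\big)^{2/r}=\frac Cn\|\eta_1\|_r^2\,\|X\|_r^2 .\qquad∎
$$

**Lemma 7.2:** *Under Assumptions 3.1–3.4, the bounds (6.1) hold.*

**Proof:** By Markov's inequality it is enough to bound second moments. Since $\mu>2$, Lemma 7.1 applies with $r=4$. Taking $X=bb'$, for which $|X|=|b|^2\le\xi^2$, gives the first bound.

Next, each component of $bu$ has mean zero and variance at most $C$. Hence $E\|bu\|_n^2\le CK$. The lag $t$ autocovariance of each component is at most $C\phi(t)^{1/2}$, $\rho(t)$, or $0$ in absolute value, in cases a), b), and c) of Assumption 3.3 respectively. Each of these sequences is summable, so $nE|E_n[bu]|^2\le CK$. ∎

The last lemma plays no part in the proofs above. It compares hypotheses. Newey's conditions on dependence, on the residual, and on $\hat K$ contain those stated here. His other conditions are the following.

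- **(N1)** (His Assumption 3.4.) A nonsingular linear transformation $P$ of $p$ has components bounded by $\zeta_0(K)$. Also, $\int PP'\,d\tilde P\ge cI$ for a probability measure $\tilde P$ such that the law of $q$ is at least $c\tilde P$.
- **(N2)** (His Assumptions 3.7 and 5.3.) Let $\tilde K$ count the entries of $PP'$ that are not identically zero on the support of $q$. For rates, $\tilde K\zeta_0^4/n\to0$ at $K=\bar K$. For normality, $K\tilde K\zeta_0^4/n\to0$ and $\sqrt nK^{-\gamma}\to0$.
- **(N3)** (His Assumptions 3.8 and 3.9.) For a Sobolev norm $|f|_{d,v}=\max_{|\lambda|\le d}\|\partial^\lambda f\|_v$ with $2\le v\le\infty$, one has $\inf_{g\in\mathcal H_K}|h-g|_{d,v}\le CK^{-\gamma}$. For normality, also $|A(f)|\le C|f|_{d,v}$.
- **(N4)** (His Assumption 5.2.) The spaces $\mathcal H_K$ increase with $K$, and $D$ has full column rank for some $K$.

**Lemma 7.3:** *Condition (N1) implies Assumption 3.4 and $\xi(K)^4\le C\tilde K\zeta_0(K)^4$, so that (N2) implies the growth conditions of Theorems 4.1 and 5.1. Condition (N3) implies the approximation bounds in Assumptions 3.6 and 5.3. Given (N1), condition (N4) implies Assumption 5.2.*

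**Proof:** Under (N1), $E[PP']\ge cI$. Hence, almost surely,

$$
(p'\Sigma^{-1}p)^2=\big(P'E[PP']^{-1}P\big)^2\le C|P|^4=C\sum_{j,k}(P_jP_k)^2\le C\tilde K\zeta_0(K)^4 .
$$

Under (N3), choose $g_K$ with $|h-g_K|_{d,v}\le2CK^{-\gamma}$, and use $\|f\|_2\le|f|_{d,v}$ and the bound on $A$.

Finally, for any $x\in\mathbb R^m$,

$$
x'D'\Sigma^{-1}Dx=\sup\{(x'A(f))^2:\ f\in\mathcal H_K,\ \|f\|_2\le1\}.
$$

Under (N4), the matrix $D'\Sigma^{-1}D$ is therefore nondecreasing in $K$, and it is positive definite for some $K$. ∎
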